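# Large-scale nonconvex dynamic system optimization using dual decomposition with forecasts: sharp worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent system; Duality gap; Coupling constraint; Scenario tree; Receding horizon

## Abstract

We study $I$ agents with nonlinear dynamics and nonconvex costs that share $q$ resources over $N$ stages. The disturbances follow an arbitrary finite scenario tree, and the budgets must hold in every scenario. We assume that stage costs are bounded, that an agent can always abstain from consuming, and that it can follow a trajectory from a wrong state at bounded extra cost and with no extra consumption.

The main result is that the duality gap of dual decomposition is $O(qN+\sqrt{qINT})$, where $T$ is the expected number of stages at which the best one-step forecast is wrong. This is the exact worst-case order for all $q\le I$ and all integers $0\le T<N$. The proof gives a controller that samples a solution of the convexified problem and then repairs the sample by overriding few agents.

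We also consider receding-horizon controllers that see $L\ge1$ stages further than the convexified solution does. For $q\le I$ and $N\ge2(L+1)$, the best worst-case loss per stage relative to that solution has order $q+\sqrt{qI/L}$ with randomization and $q+I/L$ without it. Given the convexified solution and the forecasts, the controllers run in polynomial time at the price of a factor $\log I$ in the first term of each bound.

## 1. Introduction

Many large systems consist of dynamic agents that interact only through shared resources. Examples include generator scheduling [2], vehicle charging [3], and the allocation of resources to human operators [1]. In dual decomposition, a coordinator prices the resources and each agent solves its own control problem. When the budgets must hold in every scenario, the prices become a stochastic process [4,5].

Rokhforoz, Kebriaei and Nili Ahmadabadi [1] combine dual decomposition with approximate dynamic programming for linear agents with strongly convex costs. They leave open how to decompose the problem, and how large the duality gap is, when the dynamics are nonlinear. They also compare their method with model predictive control (MPC), whose horizon they tune numerically. We show that the two matters are linked: for nonconvex agents, the worst-case gap is determined by how far ahead the coordinator can predict.

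The usual tool for nonconvex agents is the Shapley–Folkman lemma [6,7]. It bounds the gap by the number of coupling constraints times the cost range of one agent [2]; see [8,9] for refinements and algorithms. The bound has order $qN^2$ for deterministic problems. On a scenario tree there are $q$ constraints per node, so it grows with the size of the tree. Different stochastic relaxations are compared in [10].

A second tool is sampling from the convexified solution [11–13]. Independent sampling works on any tree. However, it leaves an imbalance of order $\sqrt I$ at each stage, and hence a total loss of order $N\sqrt I$ for one hard budget. Neither tool benefits from the fact that news may arrive rarely, as it does when hourly decisions rely on daily forecasts.

The value of forecasts is well understood in other settings. For linear systems with smooth, strongly convex costs, under a controllability condition, the loss of MPC decays exponentially in the horizon [14]. The lookahead needed in an overloaded loss network is determined in [15]. Related questions in discrepancy theory are online necklace splitting [21] and vector balancing with recourse [22].

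Our results hold on finite scenario trees, for bounded stage costs and under Assumptions 1 and 2 below. We know of no earlier bound that gives the sharp dependence on the available information. The contributions are as follows.

- We bound the duality gap by $O(qN+\sqrt{qINT})$, where $T$ is the expected number of forecast errors. The quantity $T$ is at most the number of branching stages, and at most the logarithm of the number of scenarios. The bound is attained for all $q\le I$ and all integers $0\le T<N$.
- We show that $L$ extra stages of lookahead allow a convexified solution to be implemented at a loss of $O(q+\sqrt{qI/L})$ per stage. For $q\le I$ and $N\ge2(L+1)$ this order is optimal, and the optimal order for deterministic controllers is $q+I/L$. A bounded loss per stage can therefore require a horizon proportional to the number of agents.
- We give polynomial-time versions, starting from the convexified solution and the forecasts, in which the first term of each bound is multiplied by $\log I$.

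The main new step is Lemma 1. It shows that overriding $O(\sqrt{mI}+m)$ agents, on average, makes an independent sample match $m$ prescribed mean values exactly. The deterministic rounding in Lemma 2 is built from classical arguments: the Hobby–Rice theorem [16], the halving argument of Stromquist and Woodall [17], and binary rounding [18]. Such theorems are used to patch solutions of budgeted problems in [19], and splittings with one exception per color appear in [20]. The polynomial-time version adapts the recursion of Alon and Graur [21]. The idea of letting agents follow simulated copies of themselves appears in [23].

Section 2 formulates the problem and Section 3 its dual. Section 4 presents the algorithm, which is analyzed in Section 5. Section 6 gives the receding-horizon and polynomial-time implementations. Section 7 contains the lower bounds, and Section 8 concludes.

**Notations:** Vector inequalities are componentwise, and $a^+=\max(a,0)$. We write $w(1{:}n)$ for $(w(1),\dots,w(n))$ and put $d=q+1$. The symbols $c$, $C$ and $C_0$ denote positive absolute constants.

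## 2. System model and problem formulation

Let $\Omega$ be a finite set of disturbance sequences $w=(w(1),\dots,w(N))$, each of positive probability. The value $w(n)$ is observed by everyone at the start of stage $n$. It may contain individual disturbances, common disturbances, and announcements about later stages. No independence is assumed.

Agent $i\in\{1,\dots,I\}$ starts from a given state $x^i(1)$ and evolves by

$$x^i(n+1)=f^i_n\big(x^i(n),u^i(n),w(n)\big),\qquad u^i(n)\in\mathcal U^i_n\big(x^i(n),w(n)\big). \tag{1}$$

The state spaces and the nonempty input sets are arbitrary. At stage $n$ the agent pays $U^i_n(x,u,w(n))\in[0,\Delta]$ and consumes $g^i_n(x,u,w(n))\in\mathbb R^q_+$. The budget $b_n(w(n))\in\mathbb R^q$ has positive entries. We omit the argument $w(n)$ when it is clear.

A *policy* $\pi^i$ chooses an admissible input $u^i(n)$ as a function of $w(1{:}n)$. The problem is

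$$
\begin{aligned}
P=\inf_{\pi^1,\dots,\pi^I}\quad&\mathbf E_w\sum_{i=1}^I\sum_{n=1}^N U^i_n\big(x^i(n),u^i(n)\big)\\
\text{s.t.}\quad&\sum_{i=1}^I g^i_n\big(x^i(n),u^i(n)\big)\le b_n\quad\text{for all }n\text{ and all }w\in\Omega .
\end{aligned} \tag{2}
$$

**Assumption 1.** At every stage, state and disturbance, each agent has an admissible *idle* input with zero consumption.

**Assumption 2.** There are functions $V^i_n(x,x')\in[0,\Gamma]$, with $V^i_n(x,x)=0$, that have the following property. For all $n$, $w(n)$, $x$, $x'$ and every input $u'$ admissible at $x'$, some *tracking* input $u$ admissible at $x$ satisfies $g^i_n(x,u)\le g^i_n(x',u')$ and

$$U^i_n(x,u)+V^i_{n+1}\big(f^i_n(x,u),f^i_n(x',u')\big)\le U^i_n(x',u')+V^i_n(x,x'). \tag{3}$$

**Remark 1.** Assumption 2 holds in the following two cases.

(a) The input sets and the consumption do not depend on the state, the state space is a bounded metric space, $f^i_n$ is a $\rho$-contraction in $x$, and $U^i_n$ is $\Lambda$-Lipschitz in $x$. Take $u=u'$ and $V^i_n=\Lambda\operatorname{dist}/(1-\rho)$. This covers the agents of [1] with stable system matrices and finitely many disturbance values, also when their inputs are restricted to a discrete set. A disturbance that acts after the decision is handled by taking the state just before it acts.

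(b) Every state can be reached in one step without consumption. Take $V^i_n=\Delta\mathbf 1\{x\ne x'\}$.

We now quantify predictability. After each history, the *forecast* of the next disturbance is a fixed, most likely value. Iterating this rule gives a forecast $\hat w\in\Omega$ of the entire sequence. Stage $n\ge2$ is a *surprise* if $w(n)$ differs from its forecast. Let $T(w)$ be the number of surprises, and put

$$T=\mathbf E_w\,T(w).$$

Clearly $T$ is at most the number of stages at which the tree branches. Moreover, a distribution with largest probability $p$ has entropy at least $\ln(1/p)\ge1-p$. The chain rule for the entropy $H$ therefore gives

$$T\le H(w)\le\ln|\Omega|. \tag{4}$$

## 3. Dual decomposition method

Problem (2) has one vector constraint for each history, so the multiplier $\lambda(n)\in\mathbb R^q_+$ is a function of $w(1{:}n)$. The dual problem is

$$D=\sup_{\lambda\ge0}\left\{\sum_{i=1}^I\inf_{\pi^i}\mathbf E_w\sum_{n=1}^N\big(U^i_n+\lambda(n)^\top g^i_n\big)-\mathbf E_w\sum_{n=1}^N\lambda(n)^\top b_n\right\}. \tag{5}$$

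Each inner problem involves one agent, and weak duality gives $D\le P$.

Let $v^i(\pi,w,n)\in\mathbb R^d_+$ collect the consumption and the cost of agent $i$ at stage $n$ under policy $\pi$. Given a distribution $\mu^i$ on a finite set $\Pi^i$ of policies for each agent, put

$$\bar v(w,n)=\big(\bar g(w,n),\bar U(w,n)\big)=\sum_{i=1}^I\sum_{\pi\in\Pi^i}\mu^i(\pi)\,v^i(\pi,w,n).$$

We call $\mu=(\mu^1,\dots,\mu^I)$ a *relaxed controller* if $\bar g(w,n)\le b_n$ for all $w$ and $n$. Its cost is $\bar J(w)=\sum_n\bar U(w,n)$. It behaves as if each agent could be divided into fractions that follow different policies.

The finitely supported distributions form a convex set, on which the cost and the finitely many constraints are linear. The idle policies satisfy the constraints strictly. The Lagrange duality theorem under Slater's condition [24, Section 8.6] thus gives

$$D=\inf\{\mathbf E_w\bar J(w):\mu\text{ is a relaxed controller}\}. \tag{6}$$

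We take a relaxed controller as given and ask how well indivisible agents can imitate it. It need not be optimal.

## 4. Combination of sampling and repair

Fix $w$ and an interval $\mathcal B$ of stages. A *row* of agent $i$ has one cell for each stage in $\mathcal B$. There are two kinds of cells.

- An *unmarked* cell holds a state, an input admissible at that state, and the resulting vector of consumption and cost.
- A *marked* cell holds only a vector in $\mathbb R^d_+$.

Consecutive unmarked cells must obey (1), and an unmarked cell at stage 1 must hold the state $x^i(1)$. Thus a mark is a place where the row may jump between trajectories. Every policy generates a row without marks. When we mark a cell, we keep its vector.

A *schedule* consists of one row for each agent. It is *exact* if its vectors add up to $\bar v(w,n)$ at every stage. We write $M(n)$ for the number of its marks at stage $n$. To *execute* a schedule, an agent applies the idle input at each marked cell. At an unmarked cell holding $(x',u')$, it applies the tracking input of Assumption 2.

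Before stage 1, the agents independently draw policies $\hat\pi^i\sim\mu^i$. This is the only randomization in the algorithm. Given an interval $\mathcal B$ and a forecast $\hat w$, the coordinator constructs a *block plan* in two steps.

First, it finds a basic optimal solution of the following linear program in probability vectors $\alpha^i$ on $\Pi^i$:

$$\max\ \sum_{i=1}^I\alpha^i(\hat\pi^i)\quad\text{s.t.}\quad\sum_{i=1}^I\sum_{\pi\in\Pi^i}\alpha^i(\pi)\,v^i(\pi,\hat w,n)=\bar v(\hat w,n),\quad n\in\mathcal B. \tag{7}$$

The program is feasible because $\alpha=\mu$ satisfies it. The *repair set* $\mathcal S$ consists of the agents with $\alpha^i(\hat\pi^i)<1$. Every other agent receives the row of its sampled policy.

Second, the coordinator replaces each mixture $\alpha^i$, $i\in\mathcal S$, by a single row, using Lemma 2 below. The result is an exact schedule on $\mathcal B$ for $\hat w$, with at most

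$$\kappa=2(d+1)$$

marks per stage.

The time of the next surprise is unknown, so the algorithm doubles the block length while the forecast remains correct.

**Algorithm 1.** Sampling and repair

1. Draw the policies $\hat\pi^i\sim\mu^i$ independently.
2. At stage 1, compute a block plan on $\{1,\dots,N\}$ for the current forecast.
3. At a surprise, discard the current block and start a block of length 1.
4. When a block has ended and the next stage is not a surprise, start a block of twice its length, truncated at $N$.
5. At the first stage of each new block, compute its block plan for the current forecast. At that stage, also mark every agent in the old or the new repair set.
6. At every stage, execute the current plan.

## 5. Feasibility and duality gap

We first show that executing an exact schedule is feasible and that the loss is controlled by the number of marks. We then count the marks.

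**Theorem 1.** *Under Assumptions 1 and 2, the execution of an exact schedule on $\{1,\dots,N\}$ respects every budget. Its total cost is at most*

$$\bar J(w)+(\Gamma+\Delta)\sum_{n=1}^N M(n).$$

**Proof.** At every cell, marked or not, the agent consumes no more than the amount written in the cell. These amounts add up to $\bar g(w,n)\le b_n$.

At a marked cell, the actual cost exceeds the written cost by at most $\Delta$. On a maximal run of unmarked cells starting at stage $a$, inequality (3) telescopes. The actual cost of the run therefore exceeds its written cost by at most $V^i_a(x^i(a),x')$, where $x'$ is the state in its first cell.

This excess is zero if $a=1$. Otherwise it is at most $\Gamma$, and we charge it to the mark at stage $a-1$. The written costs add up to $\bar J(w)$. □

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Fix $\mathcal B$ and $\hat w$, and let $m=d|\mathcal B|$. With respect to the sampled policies, the repair set of (7) satisfies*

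$$\mathbf E|\mathcal S|\le C_0\sqrt{mI}+m,\qquad \Pr\big(|\mathcal S|>C_0\sqrt{mI}+m+t\sqrt I\big)\le e^{-t^2/2}\quad(t\ge0).$$

**Lemma 2.** *Suppose that each agent in some set has finitely many rows on $\mathcal B$, with probability weights. Let $\bar M(n)$ be the mean total number of marks at stage $n$. Then there is one row for each of these agents such that, at every stage,*

*(i) the vectors add up to the mean total vector;*

*(ii) the number of marks is at most $\bar M(n)+\kappa$;*

*(iii) every unmarked cell is a copy of an unmarked cell, at the same stage, of one of that agent's given rows.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. Algorithm 1 is causal and always respects the budgets. For every $w\in\Omega$, its expected cost over the sampled policies is at most*

$$\bar J(w)+(\Gamma+\Delta)\Big[(8d+2)N+9C_0\sqrt{dIN\,T(w)}\Big]. \tag{8}$$

*Consequently,*

$$0\le P-D\le C(\Gamma+\Delta)\big(qN+\sqrt{qINT}\big). \tag{9}$$

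**Proof.** Each plan uses only the history observed when its block starts, so the algorithm is causal.

Fix $w$. A plan is executed at stage $n$ only if its forecast agrees with $w(1{:}n)$. Since policies are causal, the executed part of each plan is an exact schedule for $w$.

Consider the junction of two blocks. An agent outside both repair sets is on its sampled trajectory on both sides, and every other agent is marked. The executed parts therefore form one exact schedule on $\{1,\dots,N\}$, and Theorem 1 applies.

If $T(w)=0$, there is a single block and there are at most $\kappa N$ marks, which proves (8). Suppose now that $T(w)\ge1$. Let $\ell_j$ be the planned length of block $j$, and let $\mathcal S_j$ be its repair set. Each block has at most two junctions, so

$$\sum_n M(n)\le\kappa N+2\sum_j|\mathcal S_j|.$$

The blocks and their forecasts are determined by $w$ and do not depend on the sample. Lemma 1 therefore gives

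$$\mathbf E\sum_n M(n)\le\kappa N+2C_0\sqrt{dI}\sum_j\sqrt{\ell_j}+2d\sum_j\ell_j. \tag{10}$$

An *epoch* starts at a surprise and ends just before the next surprise, or at stage $N$. In an epoch of length $s$, the planned lengths are at most $1,2,\dots,2^r$, where $2^r\le s$. They add up to at most $2s$, and their square roots add up to at most

$$\frac{\sqrt s}{1-2^{-1/2}}\le3.5\sqrt s .$$

There are $T(w)$ epochs, of total length at most $N$. We apply the Cauchy–Schwarz inequality and add the first block, which has length $N$. This gives

$$\sum_j\ell_j\le3N,\qquad\sum_j\sqrt{\ell_j}\le4.5\sqrt{N\,T(w)}.$$

Substituting into (10) and using Theorem 1 proves (8).

Every realization of the sample gives feasible policies for (2). Hence $P$ is at most the expectation of (8) over $w$. Jensen's inequality and (6) now give (9). □

Combining (4) and (9) shows that the size of the tree matters at most through its logarithm.

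**Corollary 1.** *Under Assumptions 1 and 2,*

$$P-D\le C(\Gamma+\Delta)\big(qN+\sqrt{qIN\ln|\Omega|}\big).$$

## 6. Implementation of the proposed algorithm

### 6.1. Receding horizon

A controller has *lookahead* $L$ if its inputs at stage $n$ depend only on $w(1{:}n+L)$ and on random choices independent of $w$. The relaxed controller still uses only $w(1{:}n)$. Since $w(n)$ may itself contain a preview of later data, $L$ is the lookahead added to that of the relaxed controller.

With such a preview, the passage between two block plans can be spread over time. This bounds the marks at each stage separately.

**Theorem 3.** *Let $L\ge1$. With lookahead $L$ one can construct an exact schedule such that, for all $w$ and $n$,*

$$\mathbf E\,M(n)\le M_L:=4C_0\sqrt{dI/L}+8d+4,$$

$$\Pr\big(M(n)>M_L+4t\sqrt I/L\big)\le2e^{-t^2/2}\quad(t\ge0),$$

*and $M(n)\le2I/L+4d+4$ for every sample.*

*Under Assumptions 1 and 2, its execution always respects the budgets, and its expected cost is at most*

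$$\bar J(w)+C(\Gamma+\Delta)N\big(q+\sqrt{qI/L}\big).$$

*Fixing the sample arbitrarily gives a deterministic controller with cost at most $\bar J(w)+C(\Gamma+\Delta)N(q+I/L)$.*

**Proof.** Put $\ell=\lceil L/2\rceil$. Divide time into consecutive intervals $\mathcal B_1,\mathcal B_2,\dots$ of length $\ell$, appending stages with zero cost and consumption after $N$ as needed. Since $2\ell-1\le L$, the disturbances on $\mathcal B_j\cup\mathcal B_{j+1}$ are known when $\mathcal B_j$ starts. Let $Z_j$ be the block plan on this double interval, and let $\mathcal S_j$ be its repair set.

On $\mathcal B_1$ use $Z_1$. On $\mathcal B_j$ with $j\ge2$, the agents outside $\mathcal R=\mathcal S_{j-1}\cup\mathcal S_j$ keep their sampled rows. For each $i\in\mathcal R$ and $s\in\mathcal B_j$, form the row that copies $Z_{j-1}$ before stage $s$, copies $Z_j$ from stage $s$ on, and is marked at $s$. Give each of these rows weight $1/\ell$ and apply Lemma 2.

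At every stage, the mean total vector over all agents is a convex combination of the totals of $Z_{j-1}$ and $Z_j$. It therefore equals $\bar v(w,n)$. The mean number of marks is at most $|\mathcal R|/\ell+\kappa$. Hence the result is exact, and

$$M(n)\le|\mathcal R|/\ell+2\kappa. \tag{11}$$

By Lemma 2(iii), an unmarked last cell of $\mathcal B_j$ is an unmarked cell of $Z_j$. The same holds for an unmarked first cell of $\mathcal B_{j+1}$. The pieces therefore join into a schedule without further marks.

To obtain the first two bounds, apply Lemma 1 with $m=2d\ell$ to $\mathcal S_{j-1}$ and $\mathcal S_j$, and use $\ell\ge L/2$ in (11). The third bound follows from $|\mathcal R|\le I$. Theorem 1 gives the remaining claims. □

The stagewise bound also covers agents that cannot idle, such as units with minimum running times.

**Corollary 2.** *Drop Assumptions 1 and 2. Suppose that every entry of $g^i_n$ is at most $R$. Suppose also that, for some $\tau\ge1$ and every $w$, each state reachable at stage $n$ can be driven to each state reachable at stage $n+\tau$.*

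*If $L\ge I$ and a relaxed controller respects the budgets reduced by $(4q+10)\tau R$ in each entry, then a controller with lookahead $L+\tau$ respects the original budgets. Its extra cost at each stage is at most $(4q+10)\tau\Delta$.*

**Proof.** The construction in Theorem 3 uses neither assumption, and it gives $M(n)\le4q+10$. With lookahead $L+\tau$, the schedule is known $\tau$ stages ahead.

Call an agent *free* at stage $n$ if it has a mark in $\{n-\tau+1,\dots,n\}$. A maximal free interval that ends before $N$ has length at least $\tau$. Use its last $\tau$ stages to steer to the state in the next cell, which is reachable by Lemma 2(iii). At other free stages, use any admissible input.

Agents that are not free then reproduce their cells exactly. At most $(4q+10)\tau$ agents are free at any stage, which gives both bounds. □

For comparison, the general tightening of [3] is $qNR$. That result needs no steering assumption.

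### 6.2. Polynomial-time rounding

The proof of Lemma 2 is topological. The following version uses only linear algebra.

**Theorem 4.** *For $I\ge2$, Lemma 2 holds with $\kappa$ replaced by $8(d+1)\log_2I$, and its rows can then be found with polynomially many arithmetic operations.*

*Suppose that the vectors of the policies in $\mu$ are available along each forecast. Then the controllers of Theorems 2 and 3 need one linear program (7) and polynomially many further operations per block, if the first term of each loss bound is multiplied by $O(\log I)$.*

**Proof.** Put $e=d+1$, and extend the vector of each cell by its mark indicator. If $I\le8e$, mark all cells and give them their mean vectors.

Otherwise, maintain for each agent a partition of $\mathcal B$ into intervals, called *segments*. Each segment has its own weights on the agent's rows, and it is *mixed* unless these weights select a single row. Initially each agent has one segment, with the given weights. We shall preserve the weighted total of the extended vectors at every stage.

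Suppose that every stage lies in at most $8er$ mixed segments, where $r$ is a power of two. Greedy interval coloring distributes these segments over $8er$ tracks, each consisting of segments that are disjoint in time. Assign each offset $o\in\{0,\dots,r-1\}$ to $8e$ tracks. Split the segments of a track with offset $o$ just before each stage congruent to $o$ modulo $r$. At most $8e$ splits occur just before any one stage.

The segments of such a track that lie in $[pr+o,(p+1)r+o)$ form a *bundle* of index $p$. Select the rows of all its segments with one common uniform random variable. This writes the contribution of the bundle as a convex combination of polynomially many pure choices.

All bundles of index $p$ lie in $[pr,(p+2)r)$, so their total contribution consists of at most $2er$ numbers. Gaussian elimination finds a basic solution with the same total, in which at most $2er$ of these bundles remain mixed. A stage meets bundles of at most two indices. It now lies in at most $4er$ mixed segments.

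Start with the least power of two $r$ for which $8er\ge I$. Halve $r$ after each round, and stop after the round with $r=1$. There are fewer than $\log_2I-1$ rounds.

Finally, give every cell its weighted vector. Mark it if it lies in a mixed segment, immediately follows a split, or is marked in the selected row. Otherwise copy it from the selected row. Properties (i) and (iii) hold by construction, and

$$M(n)\le4e+8e(\log_2I-1)+\bar M(n)\le\bar M(n)+8e\log_2I.$$

The last claim follows by inserting the new value of $\kappa$ into (10) and (11). □

Theorem 4 does not bound the effort of finding the relaxed controller itself. That is a convex problem whose size grows with the tree.

## 7. Worst-case examples

We use two examples. Both satisfy Assumptions 1 and 2 with $\Gamma=\Delta=1$, by Remark 1(b). Agents that are not needed are given zero cost and zero consumption.

**Static example.** For $j\le q$, agent $j$ pays 1 at every stage unless it consumes one unit of resource $j$. Every budget is $1/2$. All feasible controllers pay $qN$, whereas a relaxed controller pays $qN/2$.

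**Two-mode example.** An agent has a mode $x\in\{-1,1\}$. At each stage it chooses its next mode and whether to consume one unit of its assigned resource.

At some stages after the first, it is *tested* with a sign $a\in\{-1,1\}$. It has a demand if $ax=1$. The agent pays 1 at a stage where it changes mode or leaves a demand unserved, and it pays 0 otherwise. Stage 1 is free of cost.

The agents form groups of size $h$. The members of a group use the same resource and are tested together. At most one group per resource is tested at each stage, and every budget is $h/2$.

Let each agent choose a uniformly random mode at stage 1, keep it, and serve all its demands. The mean consumption of a tested group is $h/2$, whatever the signs are. This is a relaxed controller of cost zero.

Indivisible agents do worse. Consider an interval that starts after stage 1 and contains one test of a given group. Let $Q$ be the number of members whose mode at the start of the interval equals their test sign. At most $h/2$ of them are served, and each of the others changes mode or goes unserved. The group therefore pays at least $(Q-h/2)^+$ in the interval.

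A sum $\Sigma$ of $h$ independent uniform signs satisfies, by Hölder's inequality,

$$\mathbf E|\Sigma|\ge(\mathbf E\Sigma^2)^{3/2}(\mathbf E\Sigma^4)^{-1/2}\ge\sqrt{h/3}.$$

If the test signs are uniform, independent of one another, and independent of the starting modes, it follows that

$$\mathbf E(Q-h/2)^+=\tfrac14\mathbf E|\Sigma|\ge\sqrt{h/48}. \tag{12}$$

**Theorem 5.** *For all $q\le I$ and all integers $0\le T<N$, there is an instance satisfying Assumptions 1 and 2, with $\Gamma=\Delta=1$ and at most $T$ branching stages, such that*

$$P-D\ge\tfrac1{22}\big(qN+\sqrt{qINT}\big).$$

**Proof.** The static example has gap at least $qN/2$, which settles $T=0$. For $T\ge1$, let $\ell=\lfloor(N-1)/T\rfloor$, so that $\ell\ge N/(4T)$. If $q\ell>I$, then $\sqrt{qINT}\le qN$ and the static example again suffices.

Otherwise, use the two-mode example with $\ell$ groups per resource, each of size $h=\lfloor I/(q\ell)\rfloor\ge I/(2q\ell)$. After stage 1, place $T$ intervals of length $\ell$, and test each group once in each interval. All signs are independent and uniform. The signs of an interval are announced at its first stage.

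The modes at that stage were chosen before the announcement, so (12) applies. Hence $D=0$ and

$$P\ge Tq\ell\sqrt{h/48}\ge\sqrt{qINT}/20.$$

The larger of this number and $qN/2$ is at least the claimed bound. □

**Theorem 6.** *Let $L\ge1$ and $N\ge2(L+1)$. Each statement below holds in a two-mode example with relaxed cost zero, for controllers with lookahead $L$ that respect the budgets.*

*(a) If $q(L+1)\le I$, every randomized controller has expected cost at least $N\sqrt{qI/L}/28$ for some $w$.*

*(b) In the same example, every deterministic controller has cost at least $NI/(16L)$ for some $w$.*

*(c) Let $q=1$ and $I\ge4$, and test all agents at every stage after the first, with independent uniform signs. In this single system, for every $L\le I$, every controller has expected cost at least $cN\sqrt{I/(L\ln I)}$.*

**Proof.** (a) Use $L+1$ groups per resource, each of size $h=\lfloor I/(q(L+1))\rfloor\ge I/(4qL)$. Test them in rotation. Let $w(n)$ consist of the signs used at stage $n$, all independent and uniform.

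Consider a test at a stage $n\ge L+2$. The modes at stage $n-L$ were chosen knowing only $w(1{:}n-1)$. Thus (12) applies to the interval $[n-L,n]$, and these intervals are disjoint for each group. The cost, averaged over $w$, is at least

$$(N-L-1)\,q\sqrt{h/48}\ge N\sqrt{qI/L}/28 .$$

(b) Define the signs successively, setting each sign at a stage $n\ge L+2$ equal to the agent's mode at stage $n-L$. This is possible because that mode depends only on $w(1{:}n-1)$. Then $Q=h$ at each such test, and the cost is at least $(N-L-1)qh/2\ge NI/(16L)$.

(c) Fix the stages $n+1,\dots,n+2L$, where $n\ge1$, and let $\mathcal H$ be their second half. Write $x(t)$ and $a(t)$ for the vectors of modes and signs, and put $x^0=x(n+1)$. The signs in $\mathcal H$ are independent of $x^0$, on which we condition. Define

$$\xi_t=\mathbf 1\{a(t)^\top x^0>0\},\qquad X=\sum_{t\in\mathcal H}\big(a(t)^\top x^0\big)^+,\qquad Y=\max_{i,s}\Big|\sum_{t\in\mathcal H,\ t>s}\xi_ta^i(t)\Big|.$$

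Let $A$ be the number of unserved demands and $K$ the number of mode changes in the $2L$ stages. At stage $t$, at least $\xi_ta(t)^\top x(t)/2$ demands are unserved. Each mode change alters the sum of these quantities over $\mathcal H$ by at most $Y$. Hence

$$A+KY\ge X/2 .$$

For fixed $i$, the terms $\xi_ta^i(t)$ are independent and lie in $[-1,1]$. By symmetry, their means have absolute value $\mathbf E(a(t)^\top x^0)^+/I\le1/(2\sqrt I)$. Hoeffding's inequality [26] and a union bound over at most $IL\le I^2$ sums show that

$$Y\le y:=\tfrac12\sqrt L+\sqrt{8L\ln I}$$

with probability at least $1-2I^{-2}$. On this event the cost is at least $\max(A,K)\ge X/(2+2y)$.

Since $\mathbf EX\ge L\sqrt{I/12}$ and $X\le LI$, the expected cost of the $2L$ stages is at least

$$\frac{L\big(\sqrt{I/12}-2/I\big)}{2+2y}\ge c\sqrt{IL/\ln I}.$$

Summing over $\lfloor(N-1)/(2L)\rfloor$ disjoint intervals proves (c). □

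When $q\le I<q(L+1)$, both $\sqrt{qI/L}$ and $I/L$ are at most $2q$, so the static example gives the matching lower bound. Both cost bounds of Theorem 3 therefore have the optimal order for $q\le I$ and $N\ge2(L+1)$.

By Lemma 2 and Theorem 1, a controller that knows all of $w$ pays at most $(4q+8)N$ in the two-mode examples. Up to this term, Theorem 6 also bounds the loss against the clairvoyant optimum. In particular, part (b) applies to deterministic mixed-integer MPC with any terminal cost, even if every window is optimized exactly.

## 8. Conclusion

For agents with bounded stage costs that can idle and track, we determined the worst-case duality gap on finite scenario trees. For $q\le I$, its order is $qN+\sqrt{qINT}$, so the loss from nonconvexity is governed by how often forecasts fail. The same construction gives the sharp value of extra lookahead and shows that randomization reduces the worst-case loss of receding-horizon control.

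Two questions remain open. The first is whether the factor $\log I$ in Theorem 4 can be removed. The second concerns a sliding preview of $L$ stages that is available to both the primal and the dual problem. A surprise can then occur at every stage, and we do not know whether the gap per stage still has order $q+\sqrt{qI/L}$.

## Appendix

**Proof of Lemma 1.** We use the Vapnik–Chervonenkis bound for half-spaces [25, Section 8.3]. For points $z_1,\dots,z_I\in\mathbb R^m$ and independent uniform signs $\varepsilon_i$, it states that

$$\mathbf E\sup_{F}\Big|\sum_{i:\,z_i\in F}\varepsilon_i\Big|\le C\sqrt{(m+1)I}, \tag{13}$$

where $F$ ranges over the open half-spaces.

Let $Y^i(\pi)\in\mathbb R^m$ stack the vectors $v^i(\pi,\hat w,n)$, $n\in\mathcal B$. Draw a second independent sample $\tilde\pi^i\sim\mu^i$, and put $z_i=Y^i(\tilde\pi^i)-Y^i(\hat\pi^i)$. For $\theta\in\mathbb R^m$ and $s\ge0$, define

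$$N_\pm(\theta,s)=\#\{i:\pm\theta^\top z_i>s\},\qquad k=\max_{\theta,s}\big(N_+(\theta,s)-N_-(\theta,s)\big).$$

Then $k$ is an integer between $0$ and $I$.

The $z_i$ are independent and symmetric, and $N_+-N_-$ is a sum of odd functions of them. Replacing $z_i$ by $\varepsilon_iz_i$ therefore preserves the law of $k$ and multiplies the $i$th summand by $\varepsilon_i$. Applying (13) to each of the two half-spaces gives

$$\mathbf Ek\le2C\sqrt{(m+1)I}\le C_0\sqrt{mI}. \tag{14}$$

We claim that $\sum_iz_i$ lies in the polytope

$$\mathcal Z=\Big\{\sum_i\beta_iz_i:\ 0\le\beta_i\le1,\ \sum_i\beta_i\le k\Big\}.$$

For every $\theta$ we have

$$\theta^\top\sum_iz_i=\int_0^\infty\big(N_+(\theta,s)-N_-(\theta,s)\big)\,ds\le\int_0^\infty\min\{k,N_+(\theta,s)\}\,ds .$$

The last integral is the sum of the $k$ largest numbers among the $(\theta^\top z_i)^+$, which equals $\max_{z\in\mathcal Z}\theta^\top z$. The claim follows from the separation theorem.

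Choose coefficients $\beta_i$ that represent $\sum_iz_i$ in $\mathcal Z$, and average over the second sample:

$$\alpha^i=\mathbf E_{\tilde\pi}\big[(1-\beta_i)\delta_{\hat\pi^i}+\beta_i\delta_{\tilde\pi^i}\big],$$

where $\delta_\pi$ is the point mass at $\pi$. Then

$$\sum_i\sum_\pi\alpha^i(\pi)Y^i(\pi)=\sum_iY^i(\hat\pi^i)+\mathbf E_{\tilde\pi}\sum_iz_i=\sum_i\mathbf E\,Y^i(\tilde\pi^i).$$

Thus $\alpha$ is feasible for (7). Its objective value is at least $I-\bar k$, where $\bar k=\mathbf E_{\tilde\pi}k$.

A basic optimal solution of (7) has at most $I+m$ nonzero entries. Hence at most $m$ agents use more than one policy. Each other member of $\mathcal S$ contributes zero to the objective, so there are at most $\bar k$ of them. Consequently,

$$|\mathcal S|\le\bar k+m,$$

and (14) gives the first assertion.

Changing one sampled policy $\hat\pi^i$ changes $\bar k$ by at most 2. The bounded differences inequality [26] gives $\Pr(\bar k>\mathbf E\bar k+t\sqrt I)\le e^{-t^2/2}$, which proves the second assertion. □

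**Proof of Lemma 2.** Put $e=d+1$. We use the Hobby–Rice theorem [16]: for any $r$ integrable real functions on an interval, some step function with values $\pm1$ and at most $r$ jumps is orthogonal to all of them.

*Step 1: balanced signs.* Let $a_j(n)\in\mathbb R^e$ be given for $1\le j\le J$ and $n\in\mathcal B$. We claim that there are numbers $\sigma_j(n)\in[-1,1]$ and sets $E(n)$ of at most $e$ indices such that

- $\sum_j\sigma_j(n)a_j(n)=0$ for every $n$;
- $\sigma_j(n)\in\{-1,1\}$ whenever $j\notin E(n)$;
- $\sigma_j(n)=\sigma_j(n+1)$ whenever $j\notin E(n)\cup E(n+1)$.

If $J\le e$, take $\sigma=0$ and put every index in each $E(n)$.

For $J>e$, assume first that the data are generic in the following sense. For every $n$ and every set $E$ with $|E|<e$, no signed sum $\sum_{j\notin E}\pm a_j(n)$ lies in the span of $\{a_j(n):j\in E\}$. This fails only on a set of Lebesgue measure zero.

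Represent the pairs $(j,n)$ by consecutive unit intervals, closed on the left and ordered first by $j$ and then by $n$. For each stage $n$, consider the $\mathbb R^e$-valued function that equals $a_j(n)$ on the interval of $(j,n)$ and vanishes on the intervals of other stages.

The Hobby–Rice theorem gives a right-continuous sign function, with at most $e|\mathcal B|$ jumps, that is orthogonal to all coordinates of these functions. Let $\sigma_j(n)$ be its integral over the interval of $(j,n)$, and put $j\in E(n)$ if that interval contains a jump. The three listed properties hold.

Genericity forces $|E(n)|\ge e$ for every $n$. Since $\sum_n|E(n)|\le e|\mathcal B|$, every $E(n)$ has exactly $e$ elements.

For arbitrary data, approximate by generic data. Then pass to a subsequence along which the sets $E(n)$ are constant and the numbers $\sigma_j(n)$ converge.

*Step 2: halving.* Suppose that each agent has a list of $2^r$ rows, where $r\ge1$. Pair the rows within each list, and index all the pairs by $j$. Extend the vector of every cell by its mark indicator. Let $a_j(n)$ be the extended vector of the first row of pair $j$ minus that of the second, and apply Step 1.

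Replace each pair by a single row. For $j\notin E(n)$, copy the cell of the first row if $\sigma_j(n)=1$, and the cell of the second row otherwise. For $j\in E(n)$, use a marked cell whose vector combines the two old vectors with weights $(1+\sigma_j(n))/2$ and $(1-\sigma_j(n))/2$.

Consecutive unmarked cells come from the same old row, so the result is a row. At every stage, the sum of the vectors over all lists is exactly halved. The new number of marks is at most half the old number plus $e$.

*Step 3: iteration.* If all weights are multiples of $2^{-r}$, list the rows of each agent with the corresponding multiplicities and apply Step 2 a total of $r$ times. Properties (i) and (iii) follow, and the number of marks at stage $n$ is at most

$$\bar M(n)+e\big(1+\tfrac12+\tfrac14+\cdots\big)=\bar M(n)+\kappa.$$

For general weights, approximate them by dyadic weights on the same rows. There are finitely many possible patterns of marks and copied cells, and the vectors in the marked cells are bounded. A convergent subsequence therefore gives rows satisfying (i)–(iii). □
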